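\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathcal{R}}

\title{One Rival Suffices: A Short Proof of the Lower Bound\\ on Abductive Explanations for the Borda Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An abductive explanation of an election result is a minimal set of ballot entries that keeps a given candidate among the winners, however the other entries are filled in. Contet, Grandi and Mengin proved that under the Borda rule, with $n$ voters and $m$ candidates, every such explanation has at least $n-\lfloor n/m\rfloor$ entries, and that this bound is attained. We give a short proof of their theorem directly from the definitions. It compares the winner with one arbitrary rival, and needs no normal form for ballots. The same argument gives a lower bound for every scoring rule with non-increasing, non-constant weights. That bound is attained whenever the gap between the first two weights is at least the gap between the last two.
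\end{abstract}

\section{Introduction}

How much of a preference profile must be shown to convince someone that a candidate has won? Contet, Grandi and Mengin~\cite{CGM24} made this question precise using abductive explanations, a notion from the study of classifiers. In their model a profile is a matrix with one ballot in each row, and an explanation reveals just enough entries to guarantee that the candidate is a winner. Their main theorem says that explanations for the Borda rule are never short: with $n$ voters and $m$ candidates, at least $n-\lfloor n/m\rfloor$ entries must be revealed.

The apparent difficulty is that the revealed entries can form any pattern. The proof in~\cite{CGM24} deals with this by finding the patterns most favourable to the winner. It starts from a characterisation of necessary winners by minimal and maximal scores, and adds up the winner's margins over all rivals. Five lemmas follow. Two rearrange a partial ballot, the third deduces a normal form, the fourth computes the total margin of a ballot in normal form, and the fifth bounds the resulting quadratic expressions by a linear one.

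\paragraph{Our contribution.}
We show that this analysis of patterns can be dropped. Fix one rival, and complete each ballot in that rival's favour. The winner's lead is then $-(m-1)$ on a ballot with no revealed entry, at most $1$ on a ballot with one revealed entry, and at most $m-1$ on any ballot at all. These three facts imply the theorem, so ballots with two or more revealed entries never have to be examined. Section~\ref{sec:prelim} gives the definitions. Section~\ref{sec:size} gives the complete proof, for all $n$ and $m$ and with ties allowed, and then applies it to other scoring rules. No external result is used.

\paragraph{Related work.}
The Borda bound and the example attaining it are due to Contet, Grandi and Mengin~\cite{CGM24}. So is the plan of proving a linear inequality for each ballot and summing over the voters. Their last lemma bounds the sum of the margins over the $m-1$ rivals by $(m-1)(mk-(m-1))$, for a ballot with $k$ revealed entries. Our observation is that the bound $mk-(m-1)$ holds for each rival separately, and that in this form it is immediate. Completing ballots with a rival placed high and the winner placed low is a standard device in the study of necessary winners~\cite{KL05,XC11}. It also appears in~\cite{CGM24}, in the proof of the characterisation mentioned above.

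Two later papers obtain related bounds. Shah and Yu~\cite[proof of Theorem~6]{SY26} give the lower bound $n(m-1)/m$ for certificates that reveal a prefix of each ballot and determine the whole set of Borda winners. This is a special case of Theorem~\ref{thm:lower}. They also use a single rival to obtain the bound $n/2$ for plurality in that model~\cite[proof of Theorem~1]{SY26}. Contet, Grandi and Mengin~\cite{CGM26} determine the size of the smallest Borda explanations in weighted tournaments, where pairwise comparisons are revealed instead of positions. For arbitrary revealed positions, the only earlier proof we know is that of~\cite{CGM24}. Finally, the calculation behind the tight examples is the familiar one of how large a bloc of voters must be to impose its candidate under a scoring rule (see, e.g.,~\cite{BN02,GFF17}).

\section{Preliminaries}\label{sec:prelim}

We recall the model of~\cite{CGM24}.

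\subsection{Rank matrices and scoring rules}

There are $n$ voters and $m$ candidates. A \emph{rank matrix} $\R$ is an $n\times m$ matrix whose row $\R_i$, the ballot of voter $i$, lists all the candidates from most to least preferred. A \emph{scoring rule} with weights $s_1\geq\dots\geq s_m$ gives a candidate $s_j$ points for each ballot that has it in position $j$. All candidates with the largest total are \emph{winners}. The \emph{Borda rule} has weights $s_j=m-j$.

\subsection{Necessary winners and abductive explanations}

A \emph{partial rank matrix} $\X$ is obtained from a rank matrix by erasing some entries. The erased entries are \emph{free} and the others are \emph{locked}. We write $|\X_i|$ for the number of locked entries in row $i$, and $|\X|=\sum_i|\X_i|$ for the \emph{size} of $\X$. We write $\X\subseteq\X'$ if $\X'$ agrees with $\X$ on all locked entries of $\X$. A rank matrix $\R$ with $\X\subseteq\R$ is a \emph{complete extension} of $\X$. Each row of $\X$ has as many free entries as missing candidates, and any way of matching them completes the row.

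\begin{definition}
Fix a scoring rule. A candidate $w$ is a \textbf{necessary winner} of $\X$ if it is a winner of every complete extension of $\X$. If $w$ is a winner of a rank matrix $\R$, an \textbf{abductive explanation} (AXp) for $w$ in $\R$ is a $\subseteq$-minimal partial rank matrix $\X\subseteq\R$ of which $w$ is a necessary winner.
\end{definition}

\section{Smallest abductive explanations}\label{sec:size}

We prove the lower bound for Borda, check that it is attained, and then turn to other weights.

\subsection{The size of explanations for Borda}

\begin{theorem}[Contet, Grandi and Mengin~\cite{CGM24}]\label{thm:lower}
Let $\X$ be a partial rank matrix with $n$ voters and $m$ candidates, and let $w$ be a necessary Borda winner of $\X$. Then
\[
|\X|\geq n-\left\lfloor\frac{n}{m}\right\rfloor .
\]
In particular, this holds for every AXp of a Borda winner.
\end{theorem}

\begin{proof}
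For $m=1$ the bound is $0$. Otherwise fix any candidate $c\neq w$, and complete each row of $\X$ as follows. Put $c$, if it is missing, in the first free entry; put $w$, if it is missing, in the last free entry; fill the rest arbitrarily. Let $d_i$ be the score of $w$ minus the score of $c$ in the completed row $i$.
\begin{itemize}
\item If $|\X_i|=0$, then $c$ is first and $w$ is last, so $d_i=-(m-1)$.
\item If $|\X_i|=1$, then either $c$ was missing and is now in the top two, or $w$ was missing and is now in the bottom two. Either way, $d_i\leq 1$.
\item If $|\X_i|\geq 2$, then $d_i\leq m-1$, as on any ballot.
\end{itemize}
In each case,
\begin{equation}\label{eq:row}
d_i+(m-1)\leq m\,|\X_i|.
\end{equation}
Since $w$ is a winner of the completed matrix, $\sum_i d_i\geq 0$. Summing~\eqref{eq:row} over the rows therefore gives $n(m-1)\leq m|\X|$. Hence the integer $n-|\X|$ is at most $n/m$, and so at most $\lfloor n/m\rfloor$.
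\end{proof}

Minimality played no role, so the bound also covers the irredundant explanations of~\cite{CGM24}, which have $w$ as a necessary winner by definition.

\begin{example}
Take four candidates, with $w=A$ and $c=B$. The table shows how the proof completes four partial ballots, together with the two sides of~\eqref{eq:row}. Dots mark free entries.
\[
\begin{array}{cccc|cccc|r|c|c}
\multicolumn{4}{c|}{\X_i} & \multicolumn{4}{c|}{\text{completion}} & d_i & d_i+3 & 4|\X_i|\\
\hline
\cdot&\cdot&\cdot&\cdot & B&C&D&A & -3 & 0 & 0\\
A&\cdot&\cdot&\cdot & A&B&C&D & 1 & 4 & 4\\
\cdot&\cdot&\cdot&B & C&D&A&B & 1 & 4 & 4\\
A&\cdot&\cdot&B & A&C&D&B & 3 & 6 & 8
\end{array}
\]
\end{example}

For completeness we include the matching construction. Its proof is the same as in~\cite{CGM24}.

\begin{theorem}[Contet, Grandi and Mengin~\cite{CGM24}]\label{thm:tight}
Let $\X$ have $w$ locked in first position in $n-\lfloor n/m\rfloor$ rows, and no other locked entry. Then, in every complete extension of $\X$, the candidate $w$ is a Borda winner and $\X$ is an AXp for $w$.
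\end{theorem}

\begin{proof}
Let $q=\lfloor n/m\rfloor$, and take any complete extension and any $c\neq w$. Candidate $w$ gains at least one point on $c$ in each of the $n-q$ rows where it is locked, and loses at most $m-1$ points in each other row. Its lead is at least $(n-q)-q(m-1)=n-qm\geq 0$, so it is a necessary winner. By Theorem~\ref{thm:lower}, no partial rank matrix of smaller size has this property, so $\X$ is minimal.
\end{proof}

\subsection{The size of explanations for other scoring rules}

The proof of Theorem~\ref{thm:lower} uses only the order of the weights and the values of the first two and the last two. It therefore extends as follows.

\begin{proposition}\label{prop:general}
Consider a scoring rule with weights $s_1\geq\dots\geq s_m$ and $s_1>s_m$. Let
\[
D=s_1-s_m,\qquad g=\max\{s_1-s_2,\ s_{m-1}-s_m\},\qquad t=\left\lceil\frac{nD}{D+g}\right\rceil .
\]
Every partial rank matrix with $n$ voters that has a necessary winner has size at least $t$. If $s_1-s_2\geq s_{m-1}-s_m$, then some rank matrix with $n$ voters has an AXp of size exactly $t$.
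\end{proposition}

\begin{proof}
Let $w$ be a necessary winner of $\X$, and define the completion and the numbers $d_i$ as in the proof of Theorem~\ref{thm:lower}. The three cases now give $d_i=-D$, $d_i\leq g$ and $d_i\leq D$. Thus $d_i+D\leq(D+g)|\X_i|$ in every row. Summing gives $nD\leq(D+g)|\X|$, so $|\X|\geq t$.

Now suppose that $g=s_1-s_2$. As $t\leq n$, we can lock $w$ in first position in $t$ rows and leave all other entries free. In every complete extension, $w$ leads each rival by at least $tg-(n-t)D\geq 0$. So $w$ is a necessary winner, and the lower bound gives minimality.
\end{proof}

For instance, the least size of an AXp over all profiles is $\lceil n/2\rceil$ for plurality with $m\geq2$, whose weights are $(1,0,\dots,0)$. It is $n$ for $k$-approval with $2\leq k\leq m-2$, whose weights are $k$ ones followed by zeros.

\section{Conclusions and future work}

The lower bound on Borda explanations follows from one rival and one complete extension. The proof also shows why the bound is so large: $n-\lfloor n/m\rfloor$ entries are already needed to certify that $w$ scores at least as much as one given opponent.

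When the last gap between the weights exceeds the first, Proposition~\ref{prop:general} need not be tight. With two voters and weights $(1,1,0)$ it gives $t=1$. Yet one locked entry leaves a whole row free. However the other row is completed, it gives a point to some rival of $w$, and that rival beats $w$ once $w$ is placed last in the free row. We do not determine the least size of an AXp for such rules, which is a natural next question.

\end{document}
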